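# DOUBLY EXPONENTIAL SUCCINCTNESS IS GENERIC FOR SOFTMAX TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that a softmax transformer needs no special weights to be doubly exponentially more succinct than deterministic finite automata. Fix a causal architecture of depth and width at least two, over at least three letters. Choose real weights once, and evaluate the network with $s$ fractional bits. Suppose that its decisions depend on letter frequencies and that each feed-forward network keeps two units active. For almost every such choice of weights, the smallest equivalent DFA has $2^{2^{\Theta(s)}}$ states, while the description length is $\Theta(s)$. This is the largest possible order of growth. The lower bound comes from the rounding errors of attention coefficients: a prefix stores a Boolean table in their Fourier spectrum, and continuations read it through the acceptance bit. In contrast, a DFA with $2^{\mathrm{poly}(s)}$ states reproduces every decision outside the rounding margin. The theorem fails at depth one, and at depth two it does not extend to NFAs.

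## 1 INTRODUCTION

How succinct is a typical transformer? Bergsträßer et al. (2026) separate unique-hard attention from finite automata by a double exponential. Anonymous (2026) does the same for fixed-precision softmax attention. That construction has 29 blocks, and a member of description length $S$ requires $2^{2^{\Omega(S^{1/3})}}$ states.

Both results program the weights. The softmax construction uses scores that grow across the family, so that every rounded exponential is zero or one. Its precision also grows. We ask what happens when only the precision grows and the weights are fixed in advance.

There is a reason to expect small automata. Fixed weights give bounded scores, so no attention coefficient at position $i$ exceeds $O(1/i)$. The network cannot select a record. Its attention can also be approximated from a short list of running sums. Nevertheless, the doubly exponential gap is typical.

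**Succinctness over automata.** Let $T$ have real weights, and let $T_s$ be its evaluation with $s$ fractional bits in the arithmetic of Anonymous (2026). We assume that $T$ is *live* and *frequency-sensitive* (Definition 1). At every depth $L\ge2$, almost every such $T$ satisfies
$$2^{2^{s/(400L)}}\le \mathrm{dfa}(\mathcal L(T_s))\le 2^{2^{O(s)}}$$
for all large $s$ (Theorem 10). For DFAs, this replaces $S^{1/3}$ by the optimal order $S$ and needs only two blocks. The conclusion holds with high probability at Gaussian initialization, once the output threshold is centered (Corollary 11). Exponential lower bounds for C-RASP$_+$ programs and randomized streaming follow (Corollary 12).

**The role of rounding.** For every fixed $T$, a DFA with $2^{\mathrm{poly}(s)}$ states agrees with $T_s$ whenever the exact output exceeds the rounding error bound in magnitude (Theorem 13). The second exponential is therefore spent on words near the decision boundary. A large minimal DFA does not by itself show that a transformer performs a complex task.

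**Proof strategy.** We perturb a word whose letter frequencies are constant. A prefix holds slightly different frequencies on selected intervals. Each interval contributes a sawtooth rounding error in layer two, with its own period. A short suffix varies the attention denominators and the output independently. Averaging over the later denominators removes the rounding errors of the later layers. A Fourier coefficient then detects each selected interval.

## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$ and $w=w_1\cdots w_N$. The *count vector* of a word lists the number of occurrences of each letter. A *frequency vector* is a probability vector on the alphabet $\Sigma$. Put $\Xi:=\{\xi\in\mathbb R^\Sigma:\sum_c\xi_c=0\}$. Standard basis vectors are $\mathbf e_1,\mathbf e_2,\dots$

### 2.1 Language representations

The language of a representation $A$ is $\mathcal L(A)$. The minimum numbers of deterministic and nondeterministic states for a language are denoted by $\mathrm{dfa}$ and $\mathrm{nfa}$. If exactly one of $uz,u'z$ is accepted, then $u$ and $u'$ reach different DFA states.

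### 2.2 Fixed weights and growing precision

A transformer $T$ has $L$ layers, hidden dimension $d$, one causal head per layer, and no positional encodings. Position $0$ holds BOS. Layer $\ell$ has affine query, key, and value maps $Q^\ell,K^\ell,V^\ell:\mathbb R^d\to\mathbb R^d$, and an affine–ReLU–affine map $f^\ell$ with $r$ hidden units. The output $T(w)$ is the first coordinate of the last hidden state, and $w$ is accepted if $T(w)>0$. The bias of this coordinate is the *output bias*. Weights are real, and $T$ uses exact arithmetic.

Put $\delta:=2^{-s}$. The transformer $T_s$ uses $p=2s$ bits, of which $s$ are fractional. Its quantizer rounds to $\delta\mathbb Z$, either downward or to nearest with a fixed tie rule, and clips to the representable range. The weights, the embeddings $h_i^0$, and the outputs of all affine maps are rounded. With rounded queries, keys, and values $\mathbf q_i,\mathbf k_j,v_j$, a layer computes
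$$U_{ij}:=\mathrm{round}\big(e^{\mathrm{round}\langle \mathbf q_i,\mathbf k_j\rangle}\big),\qquad Z_i:=\sum_{j=0}^iU_{ij},\qquad \alpha_{ij}:=\mathrm{round}(U_{ij}/Z_i),$$
$$h_i^\ell:=f^\ell\Big(h_i^{\ell-1}+\mathrm{round}\sum_{j=0}^i\alpha_{ij}v_j\Big).$$
The sums are exact. This is the model of Anonymous (2026, Section 2.2), which follows the $(1,1)$-precision convention of Yang et al. (2026). Under dense encoding, $T_s$ has description length $\Theta(s)$.

All asymptotics are for $s\to\infty$. Constants may depend on $T$ and on the pair $(a,\mu)$ fixed in Section 4, but never on the input word.

## 3 Stationary states

For $M=(M_0,M')\in\mathbb R\times\mathbb R^d$ with $M_0>0$, define
$$G^\ell(h,h'):=e^{\langle Q^\ell h,K^\ell h'\rangle}\,(1,V^\ell h'),\qquad \Phi^\ell(h,M):=f^\ell(h+M'/M_0).$$
A subscript $0$ on $G$, $M$, or a map into $\mathbb R\times\mathbb R^d$ selects the denominator coordinate.

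Let $\bar h_b^0$ be the embedding of the letter $b$. The *stationary states* at a frequency vector $\mu$ are given by
$$\bar M_b^\ell:=\sum_c\mu_c\,G^\ell(\bar h_b^{\ell-1},\bar h_c^{\ell-1}),\qquad \bar h_b^\ell:=\Phi^\ell(\bar h_b^{\ell-1},\bar M_b^\ell).\tag{1}$$
Let $F_a(\mu)$ be the first coordinate of $\bar h_a^L(\mu)$. It is continuous in $\mu$.

Suppose that $u$ has frequency vector $\mu$ and last letter $a$. Along $uuu\cdots$, induction on layers shows that the exact state at position $i$ differs from $\bar h^\ell_{w_i}(\mu)$ by $o(1)$ as $i\to\infty$. Hence
$$\lim_{k\to\infty}T(u^k)=F_a(\mu).\tag{2}$$

**Definition 1.** A transformer is *live* if, for every $\mu$, $b$, and $\ell$, at least two ReLU units have positive input when (1) evaluates $\bar h_b^\ell$. It is *frequency-sensitive* if there are words $u,u'$ with the same last letter such that it accepts infinitely many powers of $u$ and rejects infinitely many powers of $u'$.

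**Response matrices.** Suppose that $\mu$ has positive coordinates and no ReLU input in (1) is zero. Define
$$A_b^\ell:=\sum_c\mu_c\,\partial_1G^\ell(\bar h_b^{\ell-1},\bar h_c^{\ell-1}),\qquad B_{bc}^\ell:=\partial_2G^\ell(\bar h_b^{\ell-1},\bar h_c^{\ell-1}).$$
Let $X_b^\ell$ and $Y_b^\ell$ be the derivatives of $\Phi^\ell$ in its first and second arguments at $(\bar h_b^{\ell-1},\bar M_b^\ell)$. Put $P_b^\ell:=X_b^\ell+Y_b^\ell A_b^\ell$. For $1\le k\le\ell$, define linear maps $C^\ell_{b,k}$ and $J^\ell_{b,k}$ on $\Xi$ by
$$C^\ell_{b,1}\xi:=\sum_c\xi_c\,G^\ell(\bar h_b^{\ell-1},\bar h_c^{\ell-1}),\qquad C^\ell_{b,k}:=\sum_c\mu_cB^\ell_{bc}J^{\ell-1}_{c,k-1}\quad(k\ge2),$$
$$J^\ell_{b,k}:=P_b^\ell J^{\ell-1}_{b,k}+Y_b^\ell C^\ell_{b,k},\qquad J^{\ell-1}_{b,\ell}:=0.\tag{3}$$
The index $k$ counts how many times a perturbation has been averaged over earlier positions. Layer $\ell$ sees at most $\ell$ such averages.

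For a final letter $a$, put
$$\bar z_\ell:=(\bar M_a^\ell)_0,\qquad \zeta_\ell:=(C^\ell_{a,\ell})_0/\bar z_\ell,\qquad g_\ell:=\mathbf e_1^\top P_a^L\cdots P_a^{\ell+1}X_a^\ell,$$
$$W_b(\mu'):=\exp\big\langle Q^2\bar h_a^1(\mu),\,K^2\bar h_b^1(\mu')\big\rangle .$$
The functional $\zeta_\ell$ measures a relative change in the denominator of layer $\ell$. The row vector $g_\ell$ measures the effect of a context error on the output. The number $W_b(\mu')$ is a layer-two attention weight.

**Definition 2.** A pair $(a,\mu)$, with all coordinates of $\mu$ positive, is *nondegenerate* if:

1. No ReLU input in (1) is zero.
2. The functionals $\zeta_2,\dots,\zeta_L$ are nonzero, and $\zeta_L$ and $\mathbf e_1^\top J^L_{a,L}$ are linearly independent.
3. The numbers $W_b(\mu)$ are distinct, each $W_b$ has nonzero derivative at $\mu$, and $g_2V^2\bar h_b^1\neq0$ for every $b$.
4. The derivative of $F_a$ at $\mu$ is nonzero.

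It is a *nondegenerate zero* if also $F_a(\mu)=0$.

Condition 2 requires $\dim\Xi\ge2$. This is where we use three letters.

**Proposition 3.** *Let $|\Sigma|\ge3$ and $L,d,r\ge2$. For almost every live choice of the weights other than the output bias:*

*(a) The pair $(a,\mu)$ is nondegenerate for every $a$ when $\mu$ is uniform.*

*(b) For all but countably many output biases, frequency sensitivity implies the existence of a nondegenerate zero.*

*Moreover, the live transformers with a nondegenerate zero form a nonempty open set, and all of them are frequency-sensitive.*

Appendix A.3 gives the proof.

## 4 A table in the rounding errors

Fix a nondegenerate pair $(a,\mu)$ and set
$$N:=\lceil\delta^{-2/3}\rceil,\qquad \kappa:=N\delta,\qquad n:=\lfloor\kappa^{-1/(100L)}\rfloor=\Theta(2^{s/(300L)}).$$

**Theorem 4 (Distinguishable prefixes).** *For all large $s$, there are prefixes $u_\beta$, indexed by $\beta\in\{0,1\}^n$, and a set $\mathcal Z$ of $N^{O(1)}$ suffixes with the following properties. Every $u_\beta z$ with $z\in\mathcal Z$ has length $N$. For $\beta\neq\beta'$, there is $z\in\mathcal Z$ such that exactly one of $T_s(u_\beta z)$ and $T_s(u_{\beta'}z)$ exceeds $F_a(\mu)$.*

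**How the construction works.** The total rounding error at length $N$ is $O(\kappa)$. Each table entry occupies about $N/n^2$ positions and produces a signal of order $\kappa/n^2$. We bound all competing terms by $O(\kappa/n^3)$. The table is placed early, where its own keys are computed accurately. The suffix is short, so errors at its nonfinal positions have little weight.

The remaining parameters are
$$m:=n^{-3},\qquad N_0:=\lfloor(1-m)N\rfloor,\qquad \rho:=\kappa^{0.35},\qquad R:=\kappa^{0.6},\qquad \eta:=\kappa^{0.56}.$$
Prefixes have length $N_0$. Since $n^L\le\kappa^{-0.01}$ and $L\ge2$,
$$\frac1N\le\kappa^2,\qquad \eta^2\le\kappa m,\qquad \frac{\kappa}{\rho R}\le m,\qquad \rho n^{4L+1}\le\sqrt R,\qquad Rn^{3L+1}\le\eta.\tag{4}$$

From now on, $h_i^\ell$ denotes a state of $T_s$. Put
$$\Delta_i^\ell:=h_i^\ell-\bar h^\ell_{w_i},\qquad M_i^\ell:=\frac1i\sum_{j=0}^iG^\ell(h_i^{\ell-1},h_j^{\ell-1}),\qquad \nu_i^\ell:=\sum_{j=0}^i\Big(\alpha_{ij}-\frac{U_{ij}}{Z_i}\Big)v^\ell_j.$$

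**Lemma 5 (Rounding).** *For every $T$ and all large $s$, nothing is clipped, and all states and scores are $O(1)$. For $i\ge1$,*
$$h_i^\ell=\Phi^\ell(h_i^{\ell-1}+\nu_i^\ell,\,M_i^\ell)+O(\delta),\qquad \nu_i^\ell=O(i\delta).$$

Appendix A.1 proves this lemma and the next.

**Profiles.** A *profile* is a smooth function $\psi:[0,1]\to\Xi$ that vanishes near $0$. Put $D\psi:=(t\psi)'$ and $\psi_k:=D^{L-k}\psi$ for $0\le k\le L$. Then
$$\int_0^t\psi_k=t\,\psi_{k+1}(t)\qquad(0\le k<L).\tag{5}$$
Thus each $\psi_{k+1}$ is the running average of $\psi_k$. A word of length $N$ *follows* $\psi$ if, for every $i$, its first $i$ letters have count vector $i(\mu+\psi_1(i/N))+O(1)$. For such a word, Lemma 5 gives
$$h_i^1=\bar h^1_{w_i}\big(\mu+\psi_1(i/N)\big)+O(1/i+i\delta).\tag{6}$$

**Tables.** Let $b_*$ be the letter minimizing $W_b(\mu)$. Choose $\xi_*\in\Xi$ along which $W_{b_*}$ has nonzero derivative. Divide $[1/n,2/n]$ into intervals $I_1,\dots,I_n$ of length $n^{-2}$. Let $\chi_q$ be a smooth function supported in $I_q$ and equal to $1$ there except within $n^{-4}$ of the endpoints. Take its $k$-th derivative to be $O(n^{4k})$. Define
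$$\psi^\beta(t):=\rho\sum_{q=1}^nq\,\beta_q\,\chi_q(t)\,\xi_* .$$
By (4), its derivatives of orders $0,\dots,L$ are $O(\sqrt R)$. Since $D$ fixes constants, $\psi_1^\beta=q\beta_q\rho\xi_*$ on the flat part of $I_q$.

**Probes.** By condition 2, there are $\xi_2,\dots,\xi_L,\xi_{\rm out}\in\Xi$ such that
$$\zeta_\ell\xi_\ell=1,\qquad \zeta_L\xi_{\rm out}=0,\qquad \mathbf e_1^\top J^L_{a,L}\xi_{\rm out}=1.\tag{7}$$
For $x=(x_2,\dots,x_L)\in[0,R]^{L-1}$ and $|y|\le nR$, prescribe
$$\psi_1(1)=0,\qquad \psi_k(1)=x_k\xi_k\quad(2\le k<L),\qquad \psi_L(1)=x_L\xi_L+y\,\xi_{\rm out}.\tag{8}$$
This is a triangular linear system for $\psi(1),\dots,\psi^{(L-1)}(1)$. Take the polynomial of degree less than $L$ that solves it. Multiply by a smooth cutoff supported in $[1-m,1]$, equal to $1$ near $1$, with $k$-th derivative $O(m^{-k})$. Call the result $\psi^{x,y}$. By (4), its derivatives of orders $0,\dots,L$ are $O(\eta)$.

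**Lemma 6 (Words).** *There are words $u_\beta$ of length $N_0$ and $z_{x,y}$ of length $N-N_0$ such that $u_\beta z_{x,y}$ follows $\psi:=\psi^\beta+\psi^{x,y}$. All the words $z_{x,y}$ end in $a$ and have the same count vector. Only $N^{O(1)}$ of them are distinct.*

The state $h_N^1$ depends only on the count vector and the last letter. Hence $\Delta_N^1$ is independent of $(x,y)$, and it is $O(\kappa)$ by (6).

**Lemma 7 (Linear response).** *There are vectors $\Lambda_\beta^\ell=O(R)$, independent of $(x,y)$, such that on $u_\beta z_{x,y}$ every layer satisfies $\Delta_N^\ell=O(\eta)$ and*
$$M_N^\ell-\bar M_a^\ell=A_a^\ell\Delta_N^{\ell-1}+\Lambda_\beta^\ell+\sum_{k=2}^\ell C^\ell_{a,k}\psi_k(1)+O(\kappa m).$$

The proof is a Taylor expansion, given in Appendix A.2.

**The final position.** Let $\sigma(t):=\lfloor t\rfloor-t$ for downward rounding and $\sigma(t):=\lfloor t+\frac12\rfloor-t$ for rounding to nearest. This sawtooth has period one and slope $-1$ between jumps. Its Fourier coefficients satisfy $|\hat\sigma(k)|=1/(2\pi|k|)$ for $k\ne0$. The coefficient $\alpha_{Nj}$ has rounding error $\delta\sigma(\varphi_j)$ whenever its *phase* $\varphi_j:=U_{Nj}/(Z_N\delta)$ is not a jump.

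We approximate the final position by a recursion that retains these sawteeth. Set $\tilde\Delta^1:=\Delta_N^1$. For $2\le\ell\le L$ and $0\le j\le N_0$, define
$$\tilde M^\ell:=A_a^\ell\tilde\Delta^{\ell-1}+\Lambda_\beta^\ell+\sum_{k=2}^\ell C^\ell_{a,k}\psi_k(1),$$
$$\omega_j^\ell:=\frac{G_0^\ell(\bar h_a^{\ell-1}+\tilde\Delta^{\ell-1},\,h_j^{\ell-1})}{\kappa\bar z_\ell},\qquad \tilde\varphi_j^\ell:=\omega_j^\ell\Big(1-\frac{\tilde M_0^\ell}{\bar z_\ell}\Big),$$
$$\tilde\nu^\ell:=\delta\sum_{j=0}^{N_0}\sigma(\tilde\varphi_j^\ell)\,v_j^\ell,\qquad \tilde\Delta^\ell:=X_a^\ell(\tilde\Delta^{\ell-1}+\tilde\nu^\ell)+Y_a^\ell\tilde M^\ell .$$
Here $h_j^{\ell-1}$ and $v_j^\ell$ are the actual rounded vectors on the prefix. By causality, they depend only on $\beta$. Equations (7) and (8) give
$$\tilde\varphi_j^\ell=\omega_j^\ell(\tau_\ell-x_\ell),\qquad \omega_j^\ell=\Theta(1/\kappa),\qquad \tau_\ell=1+O(R),\tag{9}$$
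where $\omega_j^\ell$ and $\tau_\ell$ depend only on $\beta,x_2,\dots,x_{\ell-1}$. In particular, none of these phases depends on $y$. Unrolling the recursion yields
$$\mathbf e_1^\top\tilde\Delta^L=y+\langle\gamma,x\rangle+\Gamma_\beta(x),\qquad \Gamma_\beta(x):=c_\beta+\sum_{\ell=2}^Lg_\ell\tilde\nu^\ell .\tag{10}$$
The vector $\gamma=O(1)$ is independent of $\beta$, and $c_\beta=O(R)$ is independent of $(x,y)$.

Call a distribution of $x$ *admissible* if its coordinates are independent and uniform on subintervals of $[0,R]$ of length at least $R/2$.

**Lemma 8 (Output formula).** *There is a function $\epsilon_\beta(x)$ such that, for all $x$ and all $|y|\le nR$,*
$$\big|T_s(u_\beta z_{x,y})-F_a(\mu)-y-\langle\gamma,x\rangle-\Gamma_\beta(x)\big|\le\kappa\,\epsilon_\beta(x).$$
*Under every admissible distribution, $\mathbb E\,\epsilon_\beta(x)=O(m)$.*

*Proof.* We construct functions $\epsilon_\ell\ge m$ of $x_2,\dots,x_\ell$ such that $|\Delta_N^\ell-\tilde\Delta^\ell|\le\kappa\epsilon_\ell$ for all values of the remaining probe parameters. Start with $\epsilon_1:=m$.

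Suppose that $\epsilon_{\ell-1}$ is given. Lemma 7 shows that $M_N^\ell-\bar M_a^\ell$ is $O(\eta)$ and equals $\tilde M^\ell+O(\kappa\epsilon_{\ell-1})$. The actual phases are
$$\varphi_j^\ell=\frac{G_0^\ell(h_N^{\ell-1},h_j^{\ell-1})}{\kappa\,(M_N^\ell)_0}+O(1/N).$$
Linearizing the reciprocal at $\bar z_\ell$ costs $O(\eta^2/\kappa)=O(m)$. Hence $|\varphi_j^\ell-\tilde\varphi_j^\ell|\le C\epsilon_{\ell-1}$ for a constant $C$.

Let $\vartheta_\ell N$ count the positions $j\le N_0$ for which $\tilde\varphi_j^\ell$ is within $C\epsilon_{\ell-1}$ of a jump. Each contributes $O(\delta)$ to $\nu_N^\ell-\tilde\nu^\ell$. Every other prefix position contributes $O(\delta\epsilon_{\ell-1})$, because no jump separates its two phases. The suffix contributes $O(\kappa m)$ in total. Lemma 5 also gives
$$\Delta_N^\ell=X_a^\ell(\Delta_N^{\ell-1}+\nu_N^\ell)+Y_a^\ell(M_N^\ell-\bar M_a^\ell)+O(\eta^2).$$
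We may therefore take $\epsilon_\ell:=C'(\epsilon_{\ell-1}+\vartheta_\ell)$ for a constant $C'\ge1$.

Condition on $x_2,\dots,x_{\ell-1}$. By (9), each $\tilde\varphi_j^\ell$ is uniform on an interval of length $\Omega(R/\kappa)$, which exceeds one. It lies within distance $t$ of a jump with probability at most $4t$. Thus $\mathbb E\vartheta_\ell=O(\mathbb E\epsilon_{\ell-1})$, and induction gives $\mathbb E\epsilon_L=O(m)$. Set $\epsilon_\beta:=\epsilon_L$ and use (10). ■

**Reading an entry.** Write $\mathrm e(t):=\exp(2\pi\sqrt{-1}\,t)$. For $q\in[n]$, put
$$\omega:=\frac{W_{b_*}(\mu+q\rho\xi_*)}{\kappa\bar z_2}.$$
Since $\omega R\to\infty$, some $R'\in[R/2,R]$ makes $\omega R'$ a positive integer. Draw $x_2$ uniformly from $[0,R']$, and the other coordinates independently and uniformly from $[0,R]$.

**Lemma 9.** *There is a constant $c_*>0$ such that, uniformly in $\beta$ and $q$,*
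$$\big|\mathbb E[\Gamma_\beta(x)\,\mathrm e(\omega x_2)]\big|=(c_*\beta_q+o(1))\,\kappa/n^2 .$$

*Proof.* Constants contribute zero by the choice of $R'$. For $\ell\ge3$, condition on $x_2,\dots,x_{\ell-1}$ and average over $x_\ell$. By (9), each sawtooth has mean $\hat\sigma(0)+O(\kappa/R)$. The conditional mean of $g_\ell\tilde\nu^\ell$ is therefore a constant plus $O(\kappa m)$. It remains to treat layer two.

Write $\omega_j$ for $\omega_j^2$. Both $\omega_j$ and $\tau_2$ are independent of $x$. Discard the positions $j<\kappa N$, and those for which $j/N$ is within $n^{-4}$ of an endpoint of some $I_{q'}$. There are $O(mN)$ of them, so they contribute $O(\kappa m)$.

At each remaining position, $\psi_1(j/N)=q_j\rho\xi_*$ for some $q_j\in\{0,\dots,n\}$. We have $q_j=q$ exactly when $\beta_q=1$ and $j/N\in I_q$. Equation (6) and $\Delta_N^1=O(\kappa)$ give
$$\omega_j=\frac{W_{w_j}(\mu+q_j\rho\xi_*)}{\kappa\bar z_2}+O(1).\tag{11}$$
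Since $b_*$ minimizes $W_b(\mu)$ and $n\rho\to0$, we have $\omega_j\ge0.9\,\omega$. Consequently $|\omega-k\omega_j|\ge0.4|k|\omega$ for all integers $k\notin\{0,1\}$.

The Fourier series of $\sigma$ converges in $L^2$ on bounded intervals, so it can be integrated term by term. Using $|\mathbb E\,\mathrm e(tx_2)|\le1/(|t|R')$, we obtain
$$\mathbb E[\sigma(\tilde\varphi_j^2)\,\mathrm e(\omega x_2)]=\hat\sigma(1)\,\mathrm e(\omega_j\tau_2)\,\mathbb E\,\mathrm e((\omega-\omega_j)x_2)+O(\kappa/R).\tag{12}$$

If $w_j\ne b_*$ or $q_j\ne q$, then condition 3, the choice of $\xi_*$, and (11) give $|\omega-\omega_j|=\Omega(\rho/\kappa)$. In that case (12) is $O(\kappa/(\rho R))=O(m)$. These positions contribute $O(\kappa m)$ in total. This proves the claim when $\beta_q=0$.

If $\beta_q=1$, there are $(\mu_{b_*}+o(1))N/n^2$ further positions. For each of them, $\omega-\omega_j=O(1)$, so the last expectation in (12) is $1+O(R)$.

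These terms also have nearly the same argument. The positions lie in $[N/n,2N/n]$ and have the same letter and the same value of $\psi_1$. By (6), their states $h_j^1$ differ by $O(n/N+\kappa/n)=O(\kappa/n)$. They are paired with the same query, so their values $\omega_j$ differ by $O(1/n)$. The factors $\mathrm e(\omega_j\tau_2)$ therefore agree up to $o(1)$.

Finally, $v_j^2=V^2\bar h^1_{b_*}+o(1)$ at these positions. Summing gives the claim with $c_*:=\mu_{b_*}|g_2V^2\bar h_{b_*}^1|/(2\pi)$, which is positive by condition 3. ■

*Proof of Theorem 4.* Let $\mathcal Z$ consist of the words $z_{x,y}$. Suppose that no such word distinguishes $\beta$ from $\beta'$. We claim that, for every $x$,
$$|\Gamma_\beta(x)-\Gamma_{\beta'}(x)|\le\kappa\big(\epsilon_\beta(x)+\epsilon_{\beta'}(x)\big).\tag{13}$$
Otherwise the intervals $\Gamma_\beta\pm\kappa\epsilon_\beta$ and $\Gamma_{\beta'}\pm\kappa\epsilon_{\beta'}$ are disjoint. Choose $y$ so that $-y-\langle\gamma,x\rangle$ lies strictly between them. Then $|y|=O(R)$, so $|y|\le nR$ for large $s$. Lemma 8 places the two outputs on opposite sides of $F_a(\mu)$, a contradiction.

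By (13) and Lemma 8, for every $q$ the expectations in Lemma 9 for $\beta$ and $\beta'$ differ by $O(\kappa/n^3)$. This forces $\beta_q=\beta'_q$. Hence $\beta=\beta'$. ■

## 5 Succinctness for typical weights

### 5.1 Automata

**Theorem 10 (Generic succinctness).** *Fix $|\Sigma|\ge3$ and $L,d,r\ge2$. For Lebesgue-almost every live, frequency-sensitive transformer $T$, under either quantizer and for all sufficiently large $s$,*
$$2^{2^{s/(400L)}}\le\mathrm{dfa}(\mathcal L(T_s))\le2^{2^{O(s)}}.\tag{14}$$
*The same bounds hold for every $T$ with a nondegenerate zero.*

*Proof.* At a nondegenerate zero, Theorem 4 gives $2^n$ distinguishable prefixes, and $n\ge2^{s/(400L)}$ for large $s$. The live, frequency-sensitive weights without a nondegenerate zero form a Borel set. It is null by Proposition 3(b) and Fubini's theorem.

For the upper bound, Anonymous (2026, Proposition 9) shows that every transformer in this arithmetic has an equivalent DFA with at most $2^{1+L(p+s+1)2^{pd}}$ states. ■

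The cited bound is $2^{2^{O(S)}}$ for every transformer of dense description length $S$. Typical weights thus attain the worst case, up to the constant in the top exponent. By Proposition 3, (14) also holds throughout a nonempty open set. In particular, it holds for a single list of dyadic weights that is eventually represented exactly.

**Corollary 11 (Random initialization).** *Let $|\Sigma|\ge3$, $L,d\ge2$, and $r=4d$. Draw the weights independently from the standard Gaussian distribution. Fix a letter $a$, and reset the output bias so that $F_a$ vanishes at the uniform frequency vector. With probability at least $1-4Ld\,e^{-(d-1)^2/(2d-1)}$, the bounds (14) hold for all large $s$.*

*Proof.* By Proposition 3(a), it suffices to bound the probability that $T$ is not live. In that event, some layer has $r-1$ units whose input weight vectors, including biases, lie in a closed half-space through the origin of $\mathbb R^{d+1}$.

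Wendel (1962) shows that $k$ independent standard Gaussian vectors in $\mathbb R^{d+1}$ lie in such a half-space with probability $\Pr[\mathrm{Bin}(k-1,\frac12)\le d]$. Take $k=4d-1$, apply Hoeffding's inequality, and sum over the $Lr$ choices of layer and omitted unit. ■

### 5.2 Counting programs and streaming

We measure C-RASP$_+$ programs as in Anonymous (2026), with shared definitions and binary constants. Lemma 11 of that paper converts a program of size $k$ into a DFA with $2^{O(k)}$ states.

**Corollary 12.** *For the architectures of Theorem 10, almost every live $T$ has the following properties for all large $s$.*

*(a) If $T$ is frequency-sensitive, every C-RASP$_+$ program for $\mathcal L(T_s)$ has size $2^{\Omega(s)}$.*

*(b) A randomized one-pass algorithm that returns the number $T_s(w)$ with probability at least $2/3$ on every word of length $N$ needs at least $2^{s/(400L)}$ bits of memory.*

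*Proof.* Part (a) follows from (14) and the cited conversion.

For (b), apply Theorem 4 to the pair from Proposition 3(a). Run $O(\log N)$ independent copies of the algorithm on $u_\beta$, and resume them on each $z\in\mathcal Z$. With probability at least $1/2$, majority votes recover every $T_s(u_\beta z)$, and hence $\beta$. Some fixed choice of randomness succeeds for at least $2^{n-1}$ tables. The copies must then hold at least $n-1$ bits together, so each needs $\Omega(n/s)$ bits. ■

## 6 Limits of the separation

The words used to distinguish prefixes lie very close to the decision boundary. This cannot be avoided.

**Theorem 13 (Decisions with a margin).** *For every $T$, there is a constant $C$ such that, for all large $s$, some DFA with $2^{O(s^{d+2})}$ states agrees with both $T$ and $T_s$ on every word satisfying $|T(w)|>C(|w|+1)2^{-s}$.*

Two layers are necessary in Theorem 10, and at that depth determinism is necessary too.

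**Proposition 14 (Small depth).** *If $T$ has depth one, then $\mathrm{dfa}(\mathcal L(T_s))=2^{O(s)}$. If $T$ has depth two, then $\mathrm{nfa}(\mathcal L(T_s))=2^{O(s)}$.*

Appendix A.4 proves both statements.

## 7 Related work and conclusion

**Succinctness and precision.** The closest result is that of Anonymous (2026). We use its model, its general DFA upper bound, and its idea of encoding a Boolean table in a prefix. Its recognizers have Boolean outputs and also separate transformers from NFAs, which Theorem 10 does not do. Yang et al. (2026) and Henry et al. (2026) bound the lengths of words needed to distinguish fixed-precision transformers. Chakrabarti et al. (2026) prove precision thresholds for one-layer transformers on equality tasks.

**Generic weights.** Madden et al. (2024) and Nikolaou et al. (2025) prove injectivity results for exact real-valued attention. Proposition 3 uses the same standard principle: one nonzero value of an analytic function makes its zero set null. Injectivity does not give our bound, since $T_s$ has only $2^{O(s)}$ possible outputs and its language reveals only their signs.

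**Streaming attention.** Haris & Onak (2025) and Chen et al. (2026) prove space bounds for worst-case streams of keys, queries, and values. Gelberg et al. (2026) construct transformers with compressible and incompressible caches. In our lower bound, the network is given and only its input letters can be chosen. Theorem 13 is an application of the known polynomial method for bounded attention (Alman & Song, 2023).

**Averaging and dither.** Continuum descriptions of causal averaging appear in work on position bias (Chowdhury, 2026; Duerinckx et al., 2026). Removing quantization error by averaging over an added signal is classical dithering (Schuchman, 1964). Here the input word supplies a separate dither to each later layer.

**Conclusion.** Under the conditions of Definition 1, doubly exponential state complexity is the typical behavior of a softmax transformer as its precision grows. The result is asymptotic, and we do not estimate the precision at which it begins. It also relies on the rounding of normalized attention coefficients. We leave open binary alphabets, arithmetic that divides only after summation, and generic NFA lower bounds at depth three or more.

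## A Proofs and constructions

### A.1 Rounding and words

*Proof of Lemma 5.* Either quantizer sends $t\ge0$ into $[0,2t]$, so $\sum_j\alpha_{ij}\le2$. Induction on layers bounds all states, scores, and affine outputs by constants. For large $s$, these quantities and the exponentials lie within the representable range.

It follows that $U_{ij}=G_0^\ell(h_i^{\ell-1},h_j^{\ell-1})+O(\delta)$, and these numbers are bounded away from zero. Also $v_j^\ell=V^\ell h_j^{\ell-1}+O(\delta)$. Thus
$$\sum_j(U_{ij}/Z_i)\,v_j^\ell=(M_i^\ell)'/(M_i^\ell)_0+O(\delta).$$
Adding $\nu_i^\ell$ gives the context before its final rounding. That rounding and the rounding in $f^\ell$ cost $O(\delta)$. Each of the $i+1$ terms of $\nu_i^\ell$ is $O(\delta)$. ■

*Proof of Lemma 6.* By (5), the target count vector at position $i$ is $N\int_0^{i/N}(\mu+\psi_0)$. For large $s$, each increment has coordinates at least $\frac12\min_c\mu_c$, and these sum to one.

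Maintain a vector of deficits, initially zero. At each step, add the target increment, write a letter with the largest deficit, and subtract one from that deficit. After each step, the deficits sum to zero and all exceed $-1$. They are therefore bounded. The first $N_0$ steps define $u_\beta$ and use only $\psi^\beta$.

Restart with zero deficits for the suffix, using only $\psi^{x,y}$. Its total target is $(N-N_0)\mu$, because $\psi_1$ vanishes at both ends. Fix an integer vector with the same sum and within one of this target in each coordinate. Stop the procedure a sufficiently large constant number of steps early. Every letter is then below its count in the fixed vector. Append the missing letters, placing $a$ last.

Finally, round $(x,y)$ to multiples of $N^{-2}$ before running this procedure. The targets change by $O(n^{3L}/N)=o(1)$, and only $N^{O(1)}$ suffixes occur. ■

### A.2 Linear response

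We use two elementary facts. First, $\Phi^\ell$ is smooth near each stationary argument by condition 1. It is also Lipschitz on bounded sets where $M_0$ is bounded away from zero. Its first-order expansion at a stationary argument therefore has quadratic remainder at all arguments that occur.

Second, suppose that a word follows $\psi$. On $[i_0/N,i/N]$, let $\phi$ be $O(1)$-Lipschitz, and let both $\phi$ and $\psi_0$ be $O(\varepsilon)$, where $\varepsilon\le1$. Then
$$\frac1N\sum_{\substack{i_0<j\le i\\ w_j=c}}\phi(j/N)=\mu_c\int_{i_0/N}^{i/N}\phi+O\Big(\frac{\varepsilon^2i+1}{N}\Big).\tag{15}$$
Indeed, the number of letters $c$ up to position $tN$ is $N\int_0^t(\mu+\psi_0)_c+O(1)$. Integration by parts turns the bounded discrepancy into an error $O(1/N)$. The integral of $\phi\,(\psi_0)_c$ gives the other error.

*Proof of Lemma 7.* Put $t_0:=N_0/N$.

**Prefix states.** We show by induction on $\ell$ that, for $1\le i\le N_0$ and $b=w_i$,
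$$\Delta_i^\ell=\sum_{k=1}^\ell J^\ell_{b,k}\psi_k(i/N)+O\Big(R+\frac{(\log N)^\ell}{i}\Big).\tag{16}$$
For $\ell=0$, the left side is $O(\delta)$. Since $\Delta_i^\ell$ is bounded and $\psi_k=O(\sqrt R)$, equation (16) implies
$$|\Delta_i^\ell|^2=O\big(R+(\log N)^\ell/i\big).\tag{17}$$

Assume (16) for $\ell-1$. In $M_i^\ell$, BOS contributes $O(1/i)$. Expand every other summand at $(\bar h_b^{\ell-1},\bar h_{w_j}^{\ell-1})$. Up to an error $O(R+(\log N)^\ell/i)$, the resulting terms are as follows.

- The constant terms give $\bar M_b^\ell+C^\ell_{b,1}\psi_1(i/N)$, by the count vector.
- The terms linear in $\Delta_i^{\ell-1}$ give $A_b^\ell\Delta_i^{\ell-1}$. Here we use $\sqrt R\,|\Delta_i^{\ell-1}|\le R+|\Delta_i^{\ell-1}|^2$.
- The terms linear in $\Delta_j^{\ell-1}$ give $\sum_{k=2}^\ell C^\ell_{b,k}\psi_k(i/N)$, by (16), (15), and (5).

By (17), the quadratic remainders fit within the same error. Now expand $\Phi^\ell$ in Lemma 5. Since $i\delta\le\kappa\le R$, the recursion (3) gives (16) for $\ell$.

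**Prefix sums.** Let $H$ be a fixed smooth function on $\mathbb R^d$, and let $\ell<L$. Then
$$\frac1N\sum_{j=0}^{N_0}H(h_j^\ell)=t_0\sum_c\mu_cH(\bar h_c^\ell)+O(R).\tag{18}$$
To see this, expand each ordinary summand at $\bar h^\ell_{w_j}$. The prefix has count vector $N_0\mu+O(1)$, which gives the main term. By (15) and (16), the linear terms reduce, up to $O(R)$, to multiples of
$$\int_0^{t_0}\psi_k=t_0\psi_{k+1}(t_0)=0.$$
By (17), the remainders total $O(R+(\log N)^L/N)=O(R)$.

**Suffix states.** For $N_0<i\le N$, write $t=i/N$ and $b=w_i$. We prove together that
$$M_i^\ell=\bar M_b^\ell+A_b^\ell\Delta_i^{\ell-1}+\Lambda_b^\ell(t)+\sum_{k=1}^\ell C^\ell_{b,k}\psi_k(t)+O(\kappa m),\tag{19}$$
$$\Delta_i^\ell=\lambda_b^\ell(t)+\sum_{k=1}^\ell J^\ell_{b,k}\psi_k(t)+O(\kappa).\tag{20}$$
Here $\Lambda_b^\ell$ and $\lambda_b^\ell$ are smooth functions on $[t_0,1]$ that depend on $\beta$ but not on $(x,y)$. They and their first derivatives are $O(R)$. In particular, (20) gives $\Delta_i^\ell=O(\eta)$.

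Equation (20) holds for $\ell=0$ with $\lambda_b^0=0$. Assume it for $\ell-1$, and split the sum defining $tM_i^\ell$ at $N_0$.

In the prefix part, expand only the first argument of $G^\ell$. Apply (18) to $G^\ell(\bar h_b^{\ell-1},\cdot)$ and to $\partial_1G^\ell(\bar h_b^{\ell-1},\cdot)$. The result is
$$t_0\big(\bar M_b^\ell+A_b^\ell\Delta_i^{\ell-1}\big)+E_b^\ell+O(\eta^2),$$
where
$$E_b^\ell:=\frac1N\sum_{j=0}^{N_0}G^\ell(\bar h_b^{\ell-1},h_j^{\ell-1})-t_0\bar M_b^\ell=O(R)$$
is independent of the suffix.

In the suffix part, expand both arguments. The errors in (20) contribute $O(\kappa(t-t_0))=O(\kappa m)$. Apply (15) with $\varepsilon=\eta$, and use (5) and $\psi_k(t_0)=0$. This part equals
$$(t-t_0)\big(\bar M_b^\ell+A_b^\ell\Delta_i^{\ell-1}\big)+t\sum_{k=1}^\ell C^\ell_{b,k}\psi_k(t)+\sum_c\mu_cB_{bc}^\ell\int_{t_0}^t\lambda_c^{\ell-1}+O(\kappa m).$$
Adding the two parts and dividing by $t$ proves (19), with
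$$\Lambda_b^\ell(t):=\frac1t\Big(E_b^\ell+\sum_c\mu_cB^\ell_{bc}\int_{t_0}^t\lambda_c^{\ell-1}\Big).$$
Lemma 5 then gives (20), with $\lambda_b^\ell:=P_b^\ell\lambda_b^{\ell-1}+Y_b^\ell\Lambda_b^\ell$. Both functions have the required bounds.

Taking $i=N$ and $\Lambda_\beta^\ell:=\Lambda_a^\ell(1)$ completes the proof, since $\psi_1(1)=0$. ■

### A.3 Nondegeneracy is generic

*Proof of Proposition 3.* Let $\theta$ list the weights other than the output bias. A *pattern* specifies at least two hidden units for each layer and letter. Given a pattern, modify (1) by replacing ReLU with the identity on those units and with zero on the rest.

For the modified network, all quantities in Definition 2 are analytic in $(\theta,\mu)$ and independent of the output bias. The conditions assert that finitely many analytic functions are nonzero. For vector and rank conditions, use sums of squares of entries or minors. We show that, for each pattern and uniform $\mu$, each such function is nonzero for some $\theta$.

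**Test weights.** Each ReLU input depends on its own bias with slope one. This handles condition 1.

For a letter $b$, define the *base weights for $b$* as follows. In each layer, let two units specified for $b$ copy coordinates $1$ and $2$. Set all other feed-forward weights and biases to zero. Take $Q^\ell=0$ and $K^\ell=V^\ell=\mathrm{id}$. Embed two letters as $\mathbf e_1,\mathbf e_2$ and the others as $0$.

Each $X_c^\ell$ is then a diagonal zero-one matrix supported on the first two coordinates. The matrix $X_b^\ell$ is the projection onto that plane. With $\bar J^\ell:=\sum_c\mu_cJ^\ell_{c,\ell}$, equation (3) becomes
$$J^1_{c,1}\xi=X_c^1\sum_{c'}\xi_{c'}\bar h_{c'}^0,\qquad J^\ell_{c,\ell}=X_c^\ell\bar J^{\ell-1}\quad(\ell\ge2).$$
The matrix $\sum_c\mu_cX_c^\ell$ is invertible on the plane. Since there are at least three letters, every $\bar J^\ell$ maps $\Xi$ onto the plane.

For condition 2, use the base weights for $a$, and replace one map $Q^\ell$ by the constant $t\mathbf e_2$. Then
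$$\zeta_\ell=t\,\mathbf e_2^\top\bar J^{\ell-1}+O(t^2).$$
When $\ell=L$, we also have $\mathbf e_1^\top J^L_{a,L}=\mathbf e_1^\top\bar J^{L-1}+O(t)$. A small $t\ne0$ gives the required nonvanishing and independence.

Condition 3 has three parts.

- Use the base weights for $b$, with $Q^2$ equal to the constant $\mathbf e_1$. Then $\ln W_b(\mu')=\mathbf e_1^\top(\bar h_b^0+\sum_c\mu'_c\bar h_c^0)$ has nonzero derivative.
- To separate $W_b$ from $W_c$, additionally set $V^1=0$, $\bar h_b^0=\mathbf e_1$, and $\bar h_c^0=0$. Their natural logarithms become $1$ and $0$.
- Use the base weights for $a$, which give $g_2=\mathbf e_1^\top$. A suitable bias in $V^2$ leaves $g_2$ unchanged and makes $g_2V^2\bar h_b^1$ nonzero.

For condition 4, use the base weights for $a$, with $V^\ell=0$ for $\ell\ge2$. Then $F_a(\mu)=\mathbf e_1^\top(\bar h_a^0+\sum_c\mu_c\bar h_c^0)$ has nonzero derivative.

**Almost every weight vector.** Let $\Pi(\theta,\mu)$ be the product of these analytic functions over all patterns and letters. A nonzero real analytic function on a connected open set has a null zero set. Thus, for almost every $\theta$, the product $\Pi(\theta,\cdot)$ is nonzero at the uniform vector. Fix such a live $\theta$.

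At any $\mu$, the units with positive input form a pattern. The corresponding modified network has the same stationary states and ReLU inputs as the original. If $\Pi(\theta,\mu)\ne0$, none of these inputs is zero, so the two networks also have the same derivatives. Hence $(a,\mu)$ is nondegenerate for every $a$. This proves (a).

**Reaching the decision boundary.** Choose a countable dense set $\mathcal D$ of positive frequency vectors at which $\Pi(\theta,\cdot)\neq0$. By analyticity, a segment joining two points of $\mathcal D$ contains only finitely many zeros of $\Pi(\theta,\cdot)$. Let $\mathcal N$ consist of all these zeros and all rational frequency vectors. This set is countable. Exclude the countably many output biases for which some $F_a$ vanishes at a point of $\mathcal N$.

If $T$ is frequency-sensitive, equation (2) now shows that some $F_a$ takes both a positive and a negative value. By continuity, it does so at two points of $\mathcal D$. It therefore vanishes on the segment between them. This zero lies outside $\mathcal N$, so it is nondegenerate. This proves (b).

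Finally, liveness is an open condition by compactness of the set of frequency vectors. It holds when every hidden unit has constant input $1$. Part (a) and a choice of output bias therefore give a live transformer with a nondegenerate zero. Conditions 1–4 are open, and condition 4 makes the zero persist under small changes of the weights. Condition 4 also gives nearby positive rational vectors at which $F_a$ has opposite signs. Frequency sensitivity follows from (2). ■

### A.4 Upper bounds

*Proof of Theorem 13.* On bounded states, an exact layer is Lipschitz in the maximum norm over positions, uniformly in the length. The rounding error at BOS is $O(\delta)$. Lemma 5 therefore gives
$$|T_s(w)-T(w)|=O((|w|+1)\delta).$$

On any fixed bounded interval, a Taylor polynomial of degree $O(s)$ approximates the exponential within $\delta$. Substituting it in $G^\ell(h,h')$ gives a polynomial in $h'$ of degree $O(s)$, with coefficients depending on $h$. Its sum over visible positions is determined by $O(s^d)$ monomial sums.

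The automaton stores these sums for each layer, together with the position and an acceptance bit. On reading a letter, it processes the layers in order. It adds the current approximate state to the sums, evaluates the approximate layer, and rounds the next state to $\delta\mathbb Z^d$. Induction on layers gives error $O(\delta)$ relative to $T$ at every position.

Up to length $2^s$, each sum takes $O(s^2)$ bits to store exactly. This gives $2^{O(s^{d+2})}$ states. Longer words go to a sink. Choose $C$ larger than both error constants and than $\sup_w|T(w)|$. The margin condition then excludes the longer words and forces all three decisions to agree. ■

*Proof of Proposition 14.* Bounded scores give $U_{ij}/Z_i=O(1/i)$. Beyond position $C2^s$, for a suitable constant $C$, every coefficient in every layer rounds to zero. The output there depends only on the last letter. It remains to handle shorter words, on which count vectors, denominators, and partial context sums have $O(s)$ bits.

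The count vector and the current letter determine $h_i^1$. Storing them proves the claim for depth one.

At depth two, an NFA first guesses the final layer-one state and the final layer-two denominator. It computes each $h_j^1$ from the counts. The guesses then determine the weight and coefficient that the final position assigns to position $j$. The NFA accumulates the denominator and context, rejecting if either leaves its possible range. At the end, it checks both guesses and evaluates $f^2$. It stores $O(s)$ bits throughout. ■
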